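# The Influence Function of Deflationary Complex-Valued FastICA: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence function (IF) of an estimator describes its response to an outlier. E and Yang (2024) stated a closed form for the IF of the deflationary complex-valued FastICA functional. We give a short derivation, which shows that their formula is false as stated: two terms containing the second derivative of the nonlinearity are missing. We prove the corrected formula in every dimension, for circular and noncircular sources. We assume the usual independent component model, a non-affine nonlinearity regular enough to permit differentiation under the expectation, and convergence of the contaminated solution to the separating one. Under these assumptions, the IF exists at every point exactly when an explicit nondegeneracy condition holds. The proof removes the affine part of the score, which splits the problem into uncoupled scalar equations.

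**Keywords:** complex-valued independent component analysis; FastICA; influence function; noncircular sources

**MSC:** 62F35; 62H12

## 1. Introduction

Independent component analysis (ICA) recovers independent signals from unknown linear mixtures of them [1]. FastICA [2] does so by optimizing a nonlinear moment of a standardized projection. Bingham and Hyvärinen [3] adapted it to circular complex sources, and Novey and Adali [4] to noncircular ones. Both papers give local stability conditions.

The statistical theory is most complete for real signals. Ollila [5] found the influence function (IF) of deflationary FastICA and showed that no choice of nonlinearity protects it from outliers. Nordhausen et al. [6] and Ilmonen et al. [7] obtained its limiting distribution from estimating equations. The argument in [7] is the simplest we know in the real case. It eliminates the Lagrange multipliers and then expands vector equations involving the covariance matrix and all previously extracted vectors, taking the required Taylor expansion as an assumption.

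For complex signals, the only derivation we know is that of the main theorem of E and Yang [8] (Theorem 1). It assumes that the IF exists and uses nine auxiliary identities, among them the IFs of the Lagrange multipliers. **That theorem is false as stated**, so we prove a corrected statement for the same functional.

This paper makes three contributions, under Assumptions 1–4 below.

1. We derive the IF from one scalar expansion, with no multipliers and no recursion over the extracted vectors.
2. The same expansion gives a necessary and sufficient condition for the IF to exist.
3. We determine exactly when the formula of [8] is valid and give a counterexample that can be checked by hand.

The simplification comes from subtracting the affine part of the score *before* differentiating. The constraints make this subtraction exact, and afterwards the variation of the other outputs drops out. Projecting an estimating function in this way is an idea of Neyman [9], developed for source separation by Amari and Cardoso [10]. The projected score already appears in the final formulas of [5,8]. Pairwise first-order conditions are standard [11], and the use of the constraint to find the remaining coefficients follows [7].

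Section 2 fixes the model. Section 3 states and proves the theorem, with one short lemma proved in Appendix A. Section 4 compares the result with [8], and Section 5 concludes. The equivariance theorems of [8] are neither used nor discussed.

## 2. Preliminaries

### 2.1. Complex-Valued ICA Model

We write $*$ for conjugation and $H$ for conjugate transposition. The observation has distribution $F$ and satisfies

$$x=m+As,\qquad s=(s_1,\dots,s_n)^T. \tag{1}$$

**Assumption 1.** The sources $s_i$ are independent, with $E\{s_i\}=0$ and $E\{|s_i|^2\}=1$.

**Assumption 2.** The matrix $A\in\mathbb C^{n\times n}$ is invertible.

No circularity or symmetry is required. Let $a_i$ and $b_i$ be the columns of $A$ and $(A^{-1})^H$, so that $s_i=b_i^H(x-m)$.

### 2.2. Deflationary Complex FastICA

**Definition 1.** Let $Q$ be a distribution with mean $m(Q)$ and nonsingular covariance $C(Q)$. For $k=1,\dots,n$ in turn, $b_k(Q)$ maximizes

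$$E_Q\{G(|b^H(x-m(Q))|^2)\} \tag{2}$$

subject to the weighted unitary constraint

$$b^HC(Q)b=1,\qquad b_i(Q)^HC(Q)b=0\quad(i<k). \tag{3}$$

This is the functional of [8], with the centering used in its Section 3.3. Theorem 1 also applies if local maxima or minima are chosen instead.

Problem (2)–(3) does not determine the phase of $b_k(Q)$, so we require $a_k^Hb_k(Q)\ge0$. This agrees with the real coefficient of $b_k$ in the formula of [8]. Another differentiable choice only adds an imaginary multiple of $b_k$ to the IF.

## 3. Robustness of the Complex-Valued FastICA Estimator

### 3.1. Nonlinearity

Put $g=G'$, and define the score $\phi(w)=g(|w|^2)w^*$. Let $M(r)$ be the Lipschitz constant of $\phi$ on $|w|\le r$, and let $N=2(1+\|s\|)$.

**Assumption 3.** The function $G\in C^1[0,\infty)$ is not affine. Its derivative $g$ is locally Lipschitz, and is almost surely differentiable at each $|s_k|^2$. Moreover, $E\{N^2M(N)\}<\infty$.

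An affine $G$ would make (2) constant. The other conditions justify differentiation under the expectation, which [8] performs without stated hypotheses.

For the logarithmic, hyperbolic tangent, square root, Huber and Tukey functions listed in [8], $\phi$ is globally Lipschitz, so no further moments are needed. Huber's function only requires that $|s_k|^2$ have no atom at its threshold. For $G(u)=u^p$ with $p\ge2$, the condition is $E\{\|s\|^{2p}\}<\infty$.

With $g$ and $g'$ evaluated at $|s_k|^2$, set

$$c_k=E\{g|s_k|^2\},\qquad \mu_k=E\{g\},\qquad \nu_k=E\{g'|s_k|^2\},\qquad \rho_k=E\{g\,s_k\},$$

$$\alpha_k=c_k-\mu_k-\nu_k,\qquad \beta_{ki}=E\{g'(s_k^*)^2\}\,E\{s_i^2\}.$$

The quantities $\alpha_k$ and $\beta_{ki}$ are familiar from the stability analyses in [3,4]. The score with its affine part removed is

$$\psi_k(w)=\phi(w)-c_kw^*-\rho_k^*. \tag{4}$$

It is not identically zero. Otherwise $w=0$ would give $\rho_k=0$, and then $g$ would be constant.

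### 3.2. Influence Function of the Functional

**Definition 2** ([12])**.** For $z\in\mathbb C^n$, let $F_t=(1-t)F+t\Delta_z$, where $\Delta_z$ is the point mass at $z$. Then

$$IF(b_k)=\lim_{t\downarrow0}\frac{b_k(F_t)-b_k(F)}{t}.$$

**Assumption 4.** For all $k$ and $z$, we have $b_k(F)=b_k$ and $b_k(F_t)\to b_k$ as $t\downarrow0$.

This is necessary for the IF to exist at the separating solution, and it is weaker than the differentiability assumed in [8]. Appendix B shows that it is automatic when the $b_k$ are the unique maximizers at $F$, up to phase.

Write $\zeta=A^{-1}(z-m)$, which is denoted by $\bar s$ in [8]. Let $E_t$ and $E$ be expectations under $F_t$ and $F$. Under $F_t$, the vector $s=A^{-1}(x-m)$ has

$$\text{mean }\ t\zeta\qquad\text{and covariance }\ (1-t)(I+t\zeta\zeta^H). \tag{5}$$

Expand $b_k(F_t)=b_k+\sum_i d_{ki}b_i$. Then $d_{ki}\to0$, and $d_{kk}$ is real by the phase convention. The $k$th output is

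$$y_k=b_k(F_t)^H(x-m(F_t))=s_k-t\zeta_k+\sum_i d_{ki}^*(s_i-t\zeta_i). \tag{6}$$

Centering and (3) say that

$$E_t\{y_i\}=0,\qquad E_t\{y_k^*y_i\}=\delta_{ki}. \tag{7}$$

### 3.3. Robustness

**Theorem 1.** *Under Assumptions 1–4, the IFs of $b_1(\cdot),\dots,b_n(\cdot)$ exist at every $z$ if and only if*

$$|\alpha_k|\ne|\beta_{ki}|\qquad\text{for all }k<i. \tag{8}$$

*In that case,*

$$IF(b_k)=-\sum_{i<k}\big(\gamma_{ik}^*+\zeta_k^*\zeta_i\big)b_i+\frac{1-|\zeta_k|^2}{2}\,b_k+\sum_{i>k}\gamma_{ki}b_i, \tag{9}$$

*where*

$$\gamma_{ki}=\frac{\alpha_k\,\psi_k(\zeta_k)\zeta_i+\beta_{ki}\,\psi_k(\zeta_k)^*\zeta_i^*}{\alpha_k^2-|\beta_{ki}|^2}.$$

*If also $\beta_{ki}=0$ for all $k<i$, as holds for circular sources, then (9) reads*

$$IF(b_k)=-\zeta_k^*\sum_{i<k}\big[u_i(\zeta_i)^*+\zeta_i\big]b_i+\frac{1-|\zeta_k|^2}{2}\,b_k+u_k(\zeta_k)\sum_{i>k}\zeta_ib_i, \tag{10}$$

*with $u_k=\psi_k/(c_k-\mu_k-\nu_k)$.*

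The proof uses one lemma. Its last two parts say that the same product has mean zero under two different distributions.

**Lemma 1.** *Under Assumptions 1–3, for small $t$:*

*(a) $|b^H(x-m(F_t))|\le N$ whenever $b^HC(F_t)b=1$;*

*(b) $E_t\{\psi_k(y_k)y_i\}=0$ for $k<i$;*

*(c) $E\{\psi_k(s_k)y_i\}=0$ for $k<i$.*

**Proof.** See Appendix A. □

**Proof of Theorem 1.** Fix $z$ and put $\varepsilon=t+\max_{k,i}|d_{ki}|$, which tends to zero.

*Step 1. The constraint.* Substituting (5) and (6) into (7) gives

$$d_{ki}+d_{ik}^*=t(\delta_{ki}-\zeta_k^*\zeta_i)+O(\varepsilon^2). \tag{11}$$

*Step 2. The scalar equation.* Let $k<i$. Split $E_t$ in Lemma 1(b) into its two parts and use Lemma 1(c):

$$0=(1-t)\,E\{[\psi_k(y_k)-\psi_k(s_k)]\,y_i\}+t\,\psi_k(\zeta_k)\zeta_i+o(t). \tag{12}$$

With $h=y_k-s_k$, we have almost surely

$$\psi_k(y_k)-\psi_k(s_k)=ph+qh^*+o(|h|),\qquad p=g'(s_k^*)^2,\quad q=g+g'|s_k|^2-c_k.$$

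By (6), both $|h|$ and $|y_i-s_i|$ are at most a constant times $\varepsilon N$. By Lemma 1(a), the integrand in (12) and its linear approximation, divided by $\varepsilon$, are therefore bounded by a constant times the integrable variable $(M(N)+|c_k|)N^2$. Dominated convergence shows that the expectation in (12) equals

$$E\{(ph+qh^*)s_i\}+o(\varepsilon).$$

Now $p$, $q$ and $h-d_{ki}^*s_i$ are functions of the sources other than $s_i$, and $E\{s_i\}=0$. Hence

$$E\{(ph+qh^*)s_i\}=E\{p\}E\{s_i^2\}\,d_{ki}^*+E\{q\}\,d_{ki}=\beta_{ki}d_{ki}^*-\alpha_kd_{ki},$$

and (12) becomes

$$\alpha_kd_{ki}-\beta_{ki}d_{ki}^*=t\,\psi_k(\zeta_k)\zeta_i+o(\varepsilon). \tag{13}$$

*Step 3. Solution.* The real-linear map $T_{ki}(d)=\alpha_kd-\beta_{ki}d^*$ has determinant $\alpha_k^2-|\beta_{ki}|^2$. Under (8), its inverse is $r\mapsto(\alpha_kr+\beta_{ki}r^*)/(\alpha_k^2-|\beta_{ki}|^2)$, so $d_{ki}=t\gamma_{ki}+o(\varepsilon)$ for $k<i$.

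Equation (11) supplies the other entries. Thus every $d_{ki}$ equals $t$ times the coefficient of $b_i$ in (9), up to $o(\varepsilon)$. It follows that $\varepsilon=O(t)+o(\varepsilon)$, so $\varepsilon=O(t)$ and all errors are $o(t)$. This proves existence and (9), of which (10) is a special case.

Conversely, suppose that the IFs exist at every $z$. Then $\varepsilon=O(t)$, and (13) puts $\psi_k(\zeta_k)\zeta_i$ in the range of $T_{ki}$. Since $\psi_k\not\equiv0$, this product takes every complex value as $z$ varies. Hence $T_{ki}$ is onto, which is (8). □

**Remark 1.** For (9) with $k\le K$, Assumption 4 and (8) are needed only for $k\le K$. To see this, define $b_k(F_t)$ successively for $k>K$ as the vector in $\operatorname{span}(b_1,\dots,b_k)$ satisfying (3) and the phase convention. It is unique for small $t$ and tends to $b_k$, because the defining linear conditions have full rank in the limit. For $K<k<i$, the identity $d_{ki}=0$ then replaces (13) in Step 3.

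**Remark 2.** The IF (9) is unbounded for every nonlinearity covered by the theorem, including Tukey's. The coefficient of $b_k$ grows quadratically, and $\gamma_{ki}$ is unbounded in $\zeta_i$ whenever $\psi_k(\zeta_k)\ne0$. The unboundedness noted in [8] therefore survives the correction.

**Remark 3.** If $s$ and $\zeta$ are real, then $\beta_{ki}=\nu_k$ and

$$\gamma_{ki}=\frac{\psi_k(\zeta_k)\zeta_i}{E\{s_k\phi(s_k)\}-E\{\phi'(s_k)\}},$$

where $\phi'$ is the derivative along the real line. This agrees with the real-valued results [5,7].

## 4. Comparison with the Published Formula

### 4.1. Range of Validity

Theorem 1 of [8] asserts (10) for all sources, circular or not, with

$$u_k=\frac{\psi_k}{c_k-\mu_k}. \tag{14}$$

Its statement has $s_k^2$ in the definition of $\rho_k$, whereas its proof requires $s_k$. We treat this as a misprint.

The substantive error is in Step 2 of that proof. There, the vector expectation containing $g'$ is replaced by its component along $a_k^*$. The discarded components are those that produce $\nu_k$ and $\beta_{ki}$.

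**Corollary 1.** *Let Assumptions 1–4 hold, with $c_k\ne\mu_k$ for $k<n$. Formula (10) with (14) is valid for all $k$ and $z$ if and only if $\nu_k=\beta_{ki}=0$ for all $k<i$.*

**Proof.** Sufficiency is a case of Theorem 1. If the formula is valid, then (13) gives $T_{ki}(r)=(c_k-\mu_k)r$ for every $r=\psi_k(\zeta_k)\zeta_i$, hence for every $r\in\mathbb C$. Thus $\nu_kr+\beta_{ki}r^*=0$ identically, and both coefficients vanish. □

If $g'>0$ on $(0,\infty)$, then $\nu_k>0$. So under the hypotheses of Corollary 1 with $n\ge2$, the published formula fails for the hyperbolic tangent, kurtosis and square root nonlinearities, whatever the source distribution.

### 4.2. A Counterexample

Take $n=2$, $m=0$, $A=I$ and $G(u)=u^2/2$. Let the sources be independent and rotationally invariant. Let $|s_2|=1$, and let $|s_1|^2$ equal $3$ with probability $1/3$ and $0$ otherwise. For a unit vector $v$,

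$$E\{|v^Hs|^4\}=3|v_1|^4+4|v_1|^2|v_2|^2+|v_2|^4=1+2|v_1|^2.$$

Thus $b_1$ is the unique maximizer up to phase, and Assumption 4 holds by Appendix B.

Here $c_1=3$, $\mu_1=\nu_1=1$ and $\beta_{12}=0$. Also $\rho_1=0$ under either reading of its definition. At $z=(1,1)^T$, Theorem 1 gives

$$IF(b_1)=-2b_2,\qquad\text{whereas [8] gives}\qquad IF(b_1)=-b_2.$$

The value $-2$ can be checked without Theorem 1. For $b$ proportional to $(1,\xi)^T$, put

$$\lambda=\frac{|1+\xi|^2}{1+|\xi|^2},\qquad \kappa=1+\frac{2}{1+|\xi|^2}.$$

The standardized fourth moment of the output under $F_t$ is exactly

$$\frac{\kappa+4t^2\lambda+t^4\lambda^2+t(1-t)^3\lambda^2}{(1-t)(1+t\lambda)^2}.$$

This is real-analytic near $(t,\xi)=(0,0)$. Its Taylor terms of degree at most two that involve $\xi$ are $-2|\xi|^2-8t\operatorname{Re}\xi$. The maximizer is therefore $\xi=-2t+O(t^2)$.

## 5. Conclusions

Once the affine part of the score is removed, the first-order behavior of deflationary complex FastICA reduces to the constraint (11) and the uncoupled equations (13). Under Assumptions 1–4, these decide whether the IF exists and give its value. The formula of [8] needs $\nu_k$ subtracted in its denominator, and it needs an additional conjugate term whenever $\beta_{ki}\ne0$.

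## Appendix A

**Proof of Lemma 1.** Take $t\le3/4$ with $t\|\zeta\|\le1$.

(a) Write $b=\sum_lv_lb_l$. By (5), $(1-t)\|v\|^2\le1$. Hence $|v^H(s-t\zeta)|\le2(\|s\|+1)=N$.

(b) For $|\omega|=1$ and real $\theta$, the vector $b_k(F_t)\cos\theta+\omega^*b_i(F_t)\sin\theta$ satisfies the $k$th constraint (3). Its output is $y_k\cos\theta+\omega y_i\sin\theta$. By (a) and $\phi(0)=0$, the $\theta$-derivative of the integrand in (2) is bounded by $2N^2M(N)$. Differentiating at the extremum $\theta=0$ gives

$$2\operatorname{Re}\big(\omega E_t\{\phi(y_k)y_i\}\big)=0.$$

Since $\omega$ is arbitrary, $E_t\{\phi(y_k)y_i\}=0$. By (7), subtracting $c_ky_k^*+\rho_k^*$ from $\phi(y_k)$ does not change this expectation.

(c) By (4), $E\{\psi_k(s_k)\}=E\{\psi_k(s_k)s_k\}=0$. By independence, $E\{\psi_k(s_k)s_l\}=0$ for $l\ne k$. By (6), $y_i$ is a linear combination of $1,s_1,\dots,s_n$. □

## Appendix B

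The following standard compactness argument is not used in the proof of Theorem 1.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that for each $k$, the vector $b_k$ is, up to phase, the only maximizer of (2) at $F$ among the $C(F)$-unit vectors in $\operatorname{span}(b_k,\dots,b_n)$. Then global maximizers $b_k(F_t)$ exist for small $t$, and every choice of them satisfies Assumption 4.*

**Proof.** Let $J_t(b)$ denote (2) at $F_t$. If $|w|\le N$, then $|G(|w|^2)-G(0)|\le N^2M(N)$. By Lemma 1(a) and dominated convergence, $J_t(b)$ is continuous on the compact set where $0\le t\le t_0$ and $b^HC(F_t)b=1$, for some $t_0>0$. Hence maximizers exist.

Let $(v_1,\dots,v_n)$ be a limit of $(b_1(F_t),\dots,b_n(F_t))$ along a sequence $t\to0$. It is a $C(F)$-orthonormal basis. Whenever $\sum_{i\ge k}|\eta_i|^2=1$,

$$J_t(b_k(F_t))\ge J_t\Big(\sum_{i\ge k}\eta_ib_i(F_t)\Big).$$

In the limit, $v_k$ maximizes $J_0$ among the unit vectors of $\operatorname{span}(v_k,\dots,v_n)$. If $v_i=b_i$ for all $i<k$, this span is $\operatorname{span}(b_k,\dots,b_n)$, so uniqueness and the phase convention give $v_k=b_k$. By induction, $(b_1,\dots,b_n)$ is the only limit point. □
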